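# A short proof that generic weights give only rank-one fixed points for consensus on the unit sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete-time consensus algorithm in which each agent normalizes a weighted sum of its own and its neighbors' unit vectors. Thunberg and Sidorenko proved that, for almost every weight matrix, all fixed points are consensus or antipodal configurations, provided that the graph is complete, or that it is strongly connected and the sphere is the circle. We prove both cases by one short argument. Given any other fixed point, all $N$ edge weights can be computed algebraically from fewer than $N$ numbers, so they satisfy a polynomial equation with rational coefficients. The argument uses no manifolds or derivatives, and it gives an explicit sufficient condition on the weights. We also shorten the proof of the companion theorem for symmetric weights and remove its factor $\sqrt2$.

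## 1 Introduction

In a consensus problem, agents that observe only their neighbors in a network try to reach a common state. When the states are phases or directions, they lie on a unit sphere, and equilibria appear that have no counterpart in the linear theory [12]. This paper concerns the fixed points of the algorithm in which every agent repeatedly forms a weighted sum of states and normalizes it.

For symmetric weights, the corresponding gradient flow is well studied. On the circle, its behavior depends on the graph [3]. On spheres of higher dimension, it reaches consensus from almost every initial point on every connected graph [7]. Thunberg and Sidorenko [15] proved a discrete-time counterpart of the latter result.

The main theorem of [15], Theorem 2 there, concerns weights that need not be symmetric. It covers the circle with any strongly connected graph, and any sphere with the complete graph. In both cases, for almost every weight matrix, the states at every fixed point agree up to sign. The same authors later showed that this conclusion fails for certain strongly connected graphs on every higher-dimensional sphere [14, Theorem 2].

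The proof in [15, Appendix A.4] is the only earlier one we know of. It treats the two cases separately, splitting the configurations by rank in one and by signed partitions of the agents in the other. On each piece it removes any redundant equations and checks the rank of a Jacobian. The implicit function theorem then gives a manifold of weights, multipliers and states, and Sard's theorem is applied to its projection onto the weights.

We work instead with a single weight matrix and a single fixed point, and solve a linear system for some of the weights. The decompositions, the Jacobian and both analytic theorems become unnecessary, and one count covers both cases. From [15] we keep the idea of comparing unknowns with equations after a rotation, and the use of an edge leaving each group of parallel states. Expressing genericity by algebraic independence is a standard device in rigidity theory; see [2, 4].

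The paper makes two contributions.

i) The main one is a short proof of [15, Theorem 2]. It shows that the conclusion holds whenever the edge weights are algebraically independent.

ii) We also give a short proof of the result for symmetric weights [15, Theorem 1], with the hypothesis $a_{ii}>\sqrt2\sum_{j\ne i}a_{ij}$ weakened to $a_{ii}>\sum_{j\ne i}a_{ij}$. This part combines known techniques and is not used in i).

Sections 2 and 3 fix the notation and describe the algorithm. Section 4 contains contribution i), and Section 5 contains contribution ii). Section 6 concludes.

## 2 Preliminaries

Let $\mathcal G$ be a directed graph on the nodes $1,\dots,n$, with $N$ edges. Self-loops play no role and are not counted as edges. The set of neighbors of $i$ is $\mathcal N_i=\{j:(i,j)\text{ is an edge}\}$. If $\mathcal G$ is strongly connected, every nonempty proper set of nodes has an edge leaving it, since there is a path from a node inside the set to a node outside.

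A *weight matrix* for $\mathcal G$ is a non-negative matrix $A=[a_{ij}]\in\mathbb R^{n\times n}$ whose positive off-diagonal entries are exactly those indexed by edges. We call these $N$ entries the *edge weights*. Let $\mathcal A(\mathcal G)$ be the set of weight matrices that are *strictly diagonally dominant*, meaning that $a_{ii}>\sum_{j\ne i}a_{ij}$ for all $i$. It is an open subset of $\mathbb R^{N+n}$ and carries Lebesgue measure.

Real numbers $t_1,\dots,t_N$ are *algebraically independent* if no nonzero polynomial with rational coefficients vanishes at $(t_1,\dots,t_N)$. We use two textbook facts.

**(F1)** Almost every point of $\mathbb R^N$ has algebraically independent coordinates. Indeed, there are countably many nonzero rational polynomials, and each vanishes on a set of measure zero.

**(F2)** For a finite set $T\subset\mathbb R$, the real numbers that are algebraic over $\mathbb Q(T)$ form a field. An algebraically independent family in this field has at most $|T|$ members [5, Ch. V, §1 and Ch. VIII, §1].

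Fact (F2) is the field analogue of the statement that the span of $r$ vectors contains at most $r$ linearly independent vectors.

## 3 Consensus algorithm

### 3.1 The update map

Let $d\ge2$, and let $\mathbb S^{d-1}$ be the unit sphere in $\mathbb R^d$. A configuration is a tuple of states $x=(x_1,\dots,x_n)\in(\mathbb S^{d-1})^n$. For $A\in\mathcal A(\mathcal G)$, the algorithm is $x(k+1)=f(x(k))$, where

$$
f_i(x)=\frac{\sum_{j=1}^n a_{ij}x_j}{\big\|\sum_{j=1}^n a_{ij}x_j\big\|_2},\qquad i=1,\dots,n. \tag{1}
$$

The denominator is at least $a_{ii}-\sum_{j\ne i}a_{ij}>0$.

### 3.2 Fixed points and consensus points

Let $\mathcal F(A)$ be the set of fixed points of $f$, and let $\mathcal C$ be the set of consensus points, where $x_1=\dots=x_n$. The *rank* of a configuration is the dimension of the span of its states. The rank-one configurations form the set $\tilde{\mathcal C}$. These are the consensus and antipodal configurations, in which $x_i=\pm x_1$ for all $i$.

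**Lemma 1.** *A configuration $x$ is a fixed point if and only if there are real numbers $\mu_1,\dots,\mu_n$ such that*

$$
\sum_{j\in\mathcal N_i}a_{ij}x_j=\mu_ix_i,\qquad i=1,\dots,n. \tag{2}
$$

*In particular, $\tilde{\mathcal C}\subset\mathcal F(A)$.*

**Proof:** At a fixed point, the numerator in (1) is a multiple of $x_i$, which gives (2). Conversely, (2) implies $|\mu_i|\le\sum_{j\neq i}a_{ij}<a_{ii}$. The numerator $(a_{ii}+\mu_i)x_i$ is then a positive multiple of $x_i$. ∎

## 4 General weight matrices

### 4.1 Main result

**Theorem 1.** *Assume one of the following:*

*i) $d=2$ and $\mathcal G$ is strongly connected;*

*ii) $d\ge2$ and $\mathcal G$ is complete.*

*Then $\mathcal F(A)=\tilde{\mathcal C}$ for every $A\in\mathcal A(\mathcal G)$ with algebraically independent edge weights. Consequently, the set $\{A\in\mathcal A(\mathcal G):\mathcal F(A)\ne\tilde{\mathcal C}\}$ has measure zero.*

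**Proof:** Let $x$ be a fixed point of rank $m\ge2$. By Lemma 1 and (F1), it suffices to show that the edge weights are algebraically dependent. Write the states in an orthonormal basis of their span that begins with $x_1$. They are then unit vectors in $\mathbb R^m$ satisfying (2), and $x_1=(1,0,\dots,0)^T$. Let $p$ be the number of distinct lines among $\mathbb Rx_1,\dots,\mathbb Rx_n$.

*Choosing edges.* On each of these lines, select one agent $i$ and a set $B_i\subset\mathcal N_i$ of $m-1$ neighbors such that $x_i$ and the $x_j$, $j\in B_i$, form a basis of $\mathbb R^m$. This is possible in both cases:

- In case i), $m=2$. The agents on the line form a proper set of nodes, so some edge $(i,j)$ leaves it. Take this $i$ and $B_i=\{j\}$.
- In case ii), take any agent $i$ on the line and extend $x_i$ to a basis using other states.

Mark the $p(m-1)$ edges $(i,j)$ with $i$ selected and $j\in B_i$.

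*Counting.* Let $T$ consist of the weights of the unmarked edges, together with the first $m-1$ coordinates of the selected state on each line other than $\mathbb Rx_1$. Then

$$
|T|\le N-p(m-1)+(p-1)(m-1)=N-(m-1)<N. \tag{3}
$$

*Recovering the marked weights.* Let $K$ be the field of real numbers algebraic over $\mathbb Q(T)$. Every state lies in $K^m$, because $x_1$ is rational, a unit vector $u$ satisfies $u_m^2=1-u_1^2-\dots-u_{m-1}^2$, and states on the same line agree up to sign. For a selected agent $i$, equation (2) reads

$$
\mu_ix_i-\sum_{j\in B_i}a_{ij}x_j=\sum_{j\in\mathcal N_i\setminus B_i}a_{ij}x_j .
$$

Regard this as an $m\times m$ linear system for $\mu_i$ and the marked weights $a_{ij}$, $j\in B_i$. It is nonsingular by the choice of $B_i$. Its matrix and right-hand side have entries in $K$, and hence so does its solution.

Thus all $N$ edge weights lie in $K$. By (3) and (F2), they are algebraically dependent. ∎

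### 4.2 Remarks on the weights

Theorem 1 applies to specific matrices as well as to almost all of them. For example, take the edge weights $\exp(\sqrt{q_1}),\dots,\exp(\sqrt{q_N})$ for distinct primes $q_1,\dots,q_N$, and any strictly dominant diagonal. By the Lindemann–Weierstrass theorem, exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. Hence $\mathcal F(A)=\tilde{\mathcal C}$ for this matrix under either condition of the theorem.

For the complete graph on three nodes, a polynomial relation can be written down. At a fixed point of rank two, the states satisfy a linear relation $\beta_1x_1+\beta_2x_2+\beta_3x_3=0$ that is unique up to scale. Comparison with (2) shows that all $\beta_i$ are nonzero and that

$$
\frac{a_{12}}{a_{13}}=\frac{\beta_2}{\beta_3},\qquad
\frac{a_{23}}{a_{21}}=\frac{\beta_3}{\beta_1},\qquad
\frac{a_{31}}{a_{32}}=\frac{\beta_1}{\beta_2}.
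$$

Therefore $a_{12}a_{23}a_{31}=a_{13}a_{21}a_{32}$.

Every symmetric matrix satisfies this relation. Moreover, suppose that $A$ is symmetric and that $1/a_{23}$, $1/a_{13}$, $1/a_{12}$ are the side lengths of a nondegenerate triangle. The directions of its sides satisfy $x_1/a_{23}+x_2/a_{13}+x_3/a_{12}=0$, so they form a fixed point of rank two by Lemma 1. These matrices form a nonempty open set of symmetric weight matrices. The measure-zero statement therefore fails within the symmetric matrices, as anticipated in [15, Section 6.1].

## 5 Consensus for symmetric weight matrices

For symmetric weights, the relevant question is whether fixed points outside $\mathcal C$ attract trajectories. As in [15], call a fixed point $x$ *unstable* if the differential $\mathcal Df(x)$ has an eigenvalue of modulus greater than $1$.

**Theorem 2.** *Let $d\ge3$, let $\mathcal G$ be symmetric and connected, and let $A\in\mathcal A(\mathcal G)$ be symmetric. Then the unstable fixed points are exactly those outside $\mathcal C$. The initial points whose trajectories converge to such a fixed point form a set of measure zero in $(\mathbb S^{d-1})^n$.*

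**Proof:** See Appendix A. ∎

In [15], the factor $\sqrt2$ comes from a block Gershgorin estimate that makes $\mathcal Df$ invertible everywhere. Invertibility is needed only at the fixed points and at almost every other point. Positive definiteness of $A$ gives the former and analyticity gives the latter, so the estimate can be omitted.

That invertibility almost everywhere suffices is known from work on saddle avoidance [1, 9, 11], and the underlying fact about preimages is in [10]. Analyticity is used for this purpose in [9]. The trace computation in Appendix A is due to [7] and also appears in [14, 15]. The covering argument follows [6].

## 6 Conclusions

On the circle with a strongly connected graph, and on any sphere with the complete graph, a fixed point of rank $m$ makes the $N$ edge weights algebraic over at most $N-(m-1)$ numbers. Algebraically independent weights, and hence almost all weights, therefore admit only consensus and antipodal fixed points. For symmetric weights on a connected graph and $d\ge3$, strict diagonal dominance alone ensures that almost no trajectory converges to a non-consensus fixed point.

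## Appendix A: Proof of Theorem 2

We use two standard results.

**(F3)** A real analytic function on a connected analytic manifold is either identically zero or nonzero almost everywhere. This is [8], applied in charts together with the identity theorem.

**(F4)** Let $x$ be a fixed point of a smooth map of a manifold to itself. Suppose that the differential at $x$ is invertible and has an eigenvalue of modulus greater than $1$. Then there are an open neighborhood $U$ of $x$ and a $C^1$ embedded disc $W$ of positive codimension such that every point whose forward orbit stays in $U$ lies in $W$. This is part of the center-stable manifold theorem [13, Theorem III.7].

*The differential at a fixed point.* Let $x\in\mathcal F(A)$, and put

$$
c_{ij}=x_i^Tx_j,\qquad P_i=I_d-x_ix_i^T,\qquad s_i=\Big\|\sum_ja_{ij}x_j\Big\|_2=\sum_ja_{ij}c_{ij}>0 .
$$

Tangent vectors at $x$ are tuples $v=(v_1,\dots,v_n)$ with $v_i\perp x_i$. Differentiating (1) gives $(\mathcal Df(x)v)_i=s_i^{-1}P_i\sum_ja_{ij}v_j$. In the inner product $\langle u,v\rangle=\sum_is_iu_i^Tv_i$ on the tangent space, we therefore have

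$$
\langle u,\mathcal Df(x)v\rangle=\sum_{i,j}a_{ij}u_i^Tv_j .
$$

The matrix $A$ is symmetric and strictly diagonally dominant, hence positive definite. So $\mathcal Df(x)$ is self-adjoint with positive eigenvalues. In particular it is invertible, and $x$ is unstable exactly when the form

$$
Q(v)=\langle v,\mathcal Df(x)v\rangle-\langle v,v\rangle
$$

takes a positive value.

If $x\in\mathcal C$, then $Q(v)=-\tfrac12\sum_{i,j}a_{ij}\|v_i-v_j\|_2^2\le0$. If $x\notin\mathcal C$, let $v^l=(P_1e_l,\dots,P_ne_l)$, where $e_1,\dots,e_d$ is the standard basis. Since $\operatorname{tr}P_i=d-1$ and $\operatorname{tr}(P_iP_j)=d-2+c_{ij}^2$,

$$
\sum_{l=1}^dQ(v^l)=\sum_{i,j}a_{ij}\big(d-2+c_{ij}^2-(d-1)c_{ij}\big)=\sum_{i,j}a_{ij}(1-c_{ij})(d-2-c_{ij}).
$$

Every term is non-negative because $d\ge3$. By connectivity some edge has $c_{ij}<1$, and its term is positive. Hence $x$ is unstable.

*Preimages of null sets.* The function $(\det\mathcal Df)^2$, computed in orthonormal bases, is real analytic on the connected manifold $(\mathbb S^{d-1})^n$. It is nonzero at consensus points, so its zero set $Z$ is null by (F3). The complement of $Z$ is covered by countably many open sets on each of which $f$ is a diffeomorphism onto its image. Thus the preimage of a null set under $f$, and under every iterate $f^k$, is null.

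*Covering.* Apply (F4) at every point of $\mathcal F(A)\setminus\mathcal C$. By second countability, countably many of the resulting neighborhoods $U_r$ cover this set. Their discs $W_r$ are null. A trajectory converging to a point of $\mathcal F(A)\setminus\mathcal C$ eventually stays in some $U_r$. Its initial point therefore lies in the null set $\bigcup_{r}\bigcup_{k\ge0}(f^k)^{-1}(W_r)$. ∎
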